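# FINITE SUITES DETERMINE FAT RISK PROFILES: THE SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two reconfigurable systems can tie at every condition a benchmark reports and still differ in deployment. Call a risk profile *$w$-fat* if each of its active configurations is optimal on a ball of radius $w$. *Deployment-Aware Model Selection* proved that an exact tie on a suite of covering radius $h<w/3$ forces two such profiles to coincide. We show that the true threshold is $h\le w/2$, endpoint included. Below it the tie need not be exact: the largest gap at any deployment is at most $w/(w-2h)$ times the largest gap on the suite. The threshold and the factor are both optimal, on every convex body in every dimension. We also give a sharp, noise-tolerant form of the earlier localization bound, and a shape-free theorem in which probability mass replaces radius and the optimal ratio is again $1/2$. As a consequence, one linear program on the suite decides whether aggregation can reorder two crossing fat profiles.

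## 1 INTRODUCTION

An operator compares two routers on a few hundred task mixtures and finds them within a tenth of a point on each. Tomorrow's traffic will be none of those mixtures. Either router may switch configuration between the tested points, so the operator cannot simply interpolate.

How dense must a suite be before closeness on it implies closeness everywhere, and how much accuracy is lost?

The setting comes from Anonymous (2027), cited below as DAMS. A system's *risk profile* is its best achievable risk at each operating condition $\omega\in\Omega$. With finitely many configurations, each with risk affine in $\omega$, the profile is an *envelope*

$$r(\omega)=\min_{a\in A}a(\omega). \tag{1}$$

DAMS shows that no finite suite determines all envelopes (its Theorem 3). Its fatness theorem (Theorem 4) then says what a suite does determine: $w$-fat envelopes, provided $h<w/3$. That theorem is the one we improve. It requires exact equality of scores, which measured scores seldom have, and it comes with no matching counterexample.

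Several tools are inherited. The set on which one affine piece beats a rival envelope is convex, and it contains no sample at which the two agree. This observation appears in DAMS (Lemma 2) and in the work of Bonito et al. (2026) on recovering convex functions. Bounding a supremum by a sampled maximum plus a fraction of itself is the usual norming-set argument (Jetter et al., 1999). Lower bounds on the mass of each piece are standard in max-affine regression (Ghosh et al., 2019). Appendix A compares these works with ours.

The idea behind the improvement is that **the two profiles should be bounded against each other**. DAMS certifies one configuration at a time against an arbitrary rival. We show that this approach cannot get past the constant $3$, while using the fatness of both systems reaches $2$. We make three contributions.

1. **The sharp threshold (Section 2).** Suites with $h\le w/2$ determine $w$-fat envelopes. For $h<w/2$ they do so stably, with factor $w/(w-2h)$. Neither statement can be improved (Theorem 1).

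2. **Thin regions (Section 3).** We bound what an arbitrary envelope can hide when the scores are only close (Theorem 2). We then replace balls by mass, which covers long slivers, and find the sharp ratio there too (Theorem 3).

3. **A finite collapse boundary (Section 4).** Proposition 1 of DAMS characterizes when aggregation is irrelevant by a condition on all of $\Omega$. For fat envelopes we decide that condition from the suite, and bound the effect of its failure with an optimal constant (Theorem 4).

## 2 The Threshold, and Why It Cannot Move

**Conditions and suites.** Let $\Omega\subset\mathbb R^d$, $d\ge1$, be compact and convex with nonempty interior. For a simplex, work in its affine hull. A *suite* is a nonempty finite set $\Omega_0\subset\Omega$, with *covering radius*

$$h=\max_{\omega\in\Omega}\min_{p\in\Omega_0}\|\omega-p\|>0.$$

Balls are closed and Euclidean.

**Envelopes.** We identify a configuration with its affine risk function. Its *region* is $R_a=\{\omega\in\Omega:a(\omega)=r(\omega)\}$, and we discard configurations whose region is empty. An envelope is *$w$-fat* if every region contains a ball of radius $w$. For two envelopes $r_1,r_2$, write

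$$g=r_1-r_2,\qquad D=\max_\Omega|g|,\qquad \varepsilon=\max_{\Omega_0}|g|.$$

Thus $\varepsilon$ is the gap the suite reports, and $D$ is the largest gap a deployment can meet.

**Theorem 1 (Sharp fatness threshold).**

*(a) If $r_1,r_2$ are $w$-fat, $h\le w/2$ and $r_1=r_2$ on $\Omega_0$, then $r_1=r_2$ on $\Omega$.*

*(b) If $r_1,r_2$ are $w$-fat and $h<w/2$, then*

$$D\le\frac{w}{w-2h}\,\varepsilon. \tag{2}$$

*(c) Both statements are optimal on every $\Omega$. Fix $c\in[0,1)$ and $\theta>(1-c)/2$. For all sufficiently small $w$ there are two distinct $w$-fat envelopes and a suite with $h\le\theta w$ and $\varepsilon\le cD$.*

Taking $c=0$ in (c) shows that (a) fails for every ratio above $1/2$. Fixing $\theta<1/2$ and letting $c\downarrow1-2\theta$ shows that the factor in (2) cannot be reduced. That factor does not depend on the dimension, the slopes or the number of configurations. At the earlier threshold $h=w/3$ it equals $3$.

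### 2.1 The advantage of a configuration

Let $a$ be a configuration of one envelope $r$, and let $r'$ be the other envelope. The *advantage* of $a$ is $\varphi_a=r'-a$. A configuration shared by both envelopes is listed once for each. Since $a\ge r$, with equality on $R_a$,

$$\varphi_a\text{ is concave},\qquad |g|=\max_a\varphi_a\ \text{ on }\Omega,\qquad |\varphi_a|=|g|\ \text{ on }R_a. \tag{3}$$

The maximum runs over the configurations of both envelopes. In particular $\varphi_a\le\varepsilon$ on $\Omega_0$.

**Lemma 1 (Contraction).** *Let $\varphi$ be concave on $\Omega$, with $\varphi\le\varepsilon$ on $\Omega_0$ and $\varphi\ge-M$ on a set $S\subseteq\Omega$. If $x\in\Omega$, $t\in[0,1)$ and $(1-t)x+tS$ meets $\Omega_0$, then*

$$(1-t)\varphi(x)\le\varepsilon+tM.$$

*In particular, if $S$ is a ball of radius $\rho>h$, then*

$$\varphi\le\frac{\rho\varepsilon+hM}{\rho-h}\quad\text{on }\Omega. \tag{4}$$

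*Proof.* If $p=(1-t)x+ty\in\Omega_0$ with $y\in S$, concavity gives $\varepsilon\ge\varphi(p)\ge(1-t)\varphi(x)-tM$. For (4), take $t=h/\rho$. Then $(1-t)x+tS$ is a ball of radius $h$ centred in $\Omega$, so it meets $\Omega_0$. □

### 2.2 Closing the bound

*Proof of Theorem 1(b).* By (3), some configuration $a$ has $\max_\Omega\varphi_a=D$. Its region contains a ball of radius $w$, and $\varphi_a\ge-D$ on that ball. Lemma 1 gives $(w-h)D\le w\varepsilon+hD$, which is (2). □

At $h=w/2$ this inequality is vacuous, and (a) needs a second argument. If $D>0$, minimax duality writes the gradient of each configuration attaining $D$ as a nontrivial average of gradients of other configurations attaining $D$. No finite set of vectors has that property (Appendix B.1).

For (c), the kinks of the two profiles alternate, and their difference oscillates with binomial amplitudes. Its zeros are then evenly spaced, slightly farther apart than the kinks (Appendix C.1).

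## 3 What Thin Regions Can Hide

The second half of the fatness theorem in DAMS concerns arbitrary envelopes. It says that if $\varepsilon=0$, each envelope lies below every configuration of the other that is optimal on a ball of radius greater than $3h$. This is the case $\varepsilon=0$ of part (b) below.

**Theorem 2 (Stable localization).** *Let $r_1,r_2$ be any envelopes. In (a) and (b), let $a$ be a configuration of $r_1$ that is optimal on a ball of radius $\rho$.*

*(a) If $\rho>h$ and $D_+=\max\{0,\max_\Omega g\}$, then*
$$r_2\le a+\frac{\rho\varepsilon+hD_+}{\rho-h}\quad\text{on }\Omega.$$

*(b) If $\rho>3h$, then*
$$r_2\le a+\frac{\rho-h}{\rho-3h}\,\varepsilon\quad\text{on }\Omega.$$
*On every $\Omega$, neither the constant $3$ nor the factor can be reduced.*

*(c) Suppose that deleting every configuration that is optimal on no ball of radius $w$ raises each envelope by at most $\eta$. If $h<w/2$, then*
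$$D\le\frac{w\varepsilon+(w-h)\eta}{w-2h}.$$

Proofs are in Appendices B.2 and C.2. By (a), when two distinct envelopes tie on the suite, a configuration whose advantage attains $D$ is optimal on no ball of radius above $2h$. By (c), thin configurations can hide only a fixed multiple of the risk they save, however many of them there are.

**Mass in place of radius.** A long sliver can have a tiny inradius and still carry substantial probability. Let $\nu$ be an absolutely continuous probability measure on $\Omega$. Call an envelope *$v$-heavy* if every region has $\nu$-mass at least $v$. The *dispersion* of the suite is

$$\delta=\sup\{\nu(C):C\subseteq\Omega\text{ convex},\ C\cap\Omega_0=\emptyset\}>0.$$

**Theorem 3 (Sharp mass threshold).**

*(a) If two distinct envelopes agree on $\Omega_0$, the regions of their unshared configurations have average mass at most $2\delta$. Hence a suite with $\delta<v/2$ determines $v$-heavy envelopes.*

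*(b) For every $\nu$, every $\theta>1/2$ and all sufficiently small $v$, two distinct $v$-heavy envelopes agree on a suite with $\delta\le\theta v$.*

*(c) Let $\nu$ be normalized volume, let $r_1,r_2$ be $v$-heavy, and let $\delta<v/2$. Put $\lambda=(v/(2\delta))^{1/d}$ and $q=4\delta/(v+2\delta)<1$. Then*
$$D\le\Big(\frac{\lambda+1}{\lambda-1}\Big)^k\varepsilon\quad\text{for every integer }k\text{ with }q^k<v/2.$$
*If moreover $\delta<2^{-d}v$, then $D\le\varepsilon/\big(1-2(\delta/v)^{1/d}\big)$.*

**Corollary 1 (Suite size).** *Let $\nu$ be normalized volume and $0<v\le1/2$. Some suite of at most $C_d\,v^{-1}\log(1/v)$ conditions satisfies $D\le2\varepsilon$ for all pairs of $v$-heavy envelopes, where $C_d$ depends only on $d$. Every suite that determines $v$-heavy envelopes has more than $v^{-1}-3$ conditions.*

Proofs are in Appendices B.3 and C.3. To see the gain, fix $\Omega$ and suppose the smallest regions are slabs of thickness about $w$ with cross-sections of constant size. Any covering-radius guarantee then needs order $w^{-d}$ conditions. Corollary 1 needs order $w^{-1}\log(1/w)$.

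## 4 The Collapse Boundary, Read from a Suite

For a probability measure $\mu$ on $\Omega$, let $\bar\omega_\mu$ be its barycentre. Define

$$J=\sup_\mu\Big|\int g\,d\mu-g(\bar\omega_\mu)\Big|,\qquad E=\min_{\ell\text{ affine}}\ \max_{\Omega_0}|g-\ell|.$$

The number $J$ is the most that aggregation can change the comparison between the two systems. Proposition 1 of DAMS says that $J=0$ exactly when $g$ is affine. The number $E$ is the value of a linear program in the reported scores.

**Theorem 4 (Finite collapse boundary).** *Let $r_1,r_2$ be $w$-fat.*

*(a) If $h<w/2$, then*
$$E\le J\le\frac{2w}{w-2h}\,E.$$

*(b) If $h\le w/2$, then $J=0$ if and only if $E=0$. If also $g$ takes both positive and negative values, then $E=0$ if and only if*
$$\operatorname{sign}\int g\,d\mu=\operatorname{sign}g(\bar\omega_\mu)\quad\text{for every }\mu,$$
*where $\operatorname{sign}0=0$.*

*(c) On every $\Omega$, the upper factor in (a) and the ratio $1/2$ in (b) are optimal.*

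The proof is in Appendix B.4.

**Remark 1 (Regret).** Among any finite set of $w$-fat candidates, let $k$ be the best at $\bar\omega_\mu$ and $j$ the best under $\mu$. Since $(r_k-r_j)(\bar\omega_\mu)\le0$, the regret $\int(r_k-r_j)\,d\mu$ is at most the $J$ of that pair. So when $h<w/2$, the largest pairwise $E$ bounds the regret of barycentre selection, up to the factor in (a), for all $\mu$ at once.

## 5 Discussion

Fatness $w$ and covering radius $h$ guarantee identification up to $h=w/2$ and no further. Below that threshold the worst-case amplification of a reported gap is exactly $w/(w-2h)$. The stable bounds apply directly to measured scores: if each measured difference is within $\xi$ of the truth, then $\varepsilon$ and $E$ are at most their measured values plus $\xi$.

Fatness and heaviness are hypotheses about the systems, and the suite does not verify them. The six-condition suite in DAMS remains far too coarse for that paper's steerable pipeline. We do not claim optimality for the coefficient of $\eta$ in Theorem 2(c), the factors in Theorem 3(c), or the logarithm in Corollary 1.

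## A Related Work

**Recovery of convex functions.** Bonito et al. (2026) determine, up to logarithms, the optimal $L_p$ sampling rates for Lipschitz convex functions on the cube. In the uniform norm the error from $n$ samples has order $n^{-1/d}$. Their class allows arbitrarily thin pieces, so the error is positive for every finite sample. Our bounds concern smaller classes, and they vanish with $\varepsilon$ on a fixed suite.

**Piecewise affine models.** Ghosh et al. (2019) estimate max-affine functions from random designs, with guarantees depending on the smallest region probability and on the conditioning of the parameters. Our inequalities are deterministic and need no separation between slopes. Debarre et al. (2022) describe the sparsest piecewise linear interpolants in one dimension, where the criterion is the number of knots and not the size of the regions.

**Completeness of benchmarks.** Mansouri and Arai (2026) call a benchmark complete for a decision when equal evidence always implies the same decision. Theorems 1 and 3 give sharp geometric conditions under which this holds for every decision based on the profile.

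**Classical steps.** Corollary 1 uses the standard nets for convex sets from the literature on Danzer's problem (see Solomon and Weiss, 2014). Its lower bound truncates a peak, as DAMS and Bonito et al. do. The inequality $E\le J$ is duality for Chebyshev approximation. The mixing step in Theorem 4(b) follows the uniqueness argument for von Neumann–Morgenstern utilities.

## B Proofs of the Main Results

### B.1 The endpoint (Theorem 1(a))

Suppose $\varepsilon=0$, $w\ge2h$ and $D>0$. Put $e(a)=\max_\Omega\varphi_a$. By (3), $e(a)\le D$ for every configuration, with equality for at least one. Among the configurations of either envelope with $e(a)=D$, choose $a$ with $\|\nabla a\|$ largest. Let $r$ be its envelope, and let $b$ range over the configurations of the other envelope $r'$.

*Step 1 (averaging the rivals).* Given $\omega\in\Omega$, take $p\in\Omega_0$ within $h$ of $\omega$, and take $b$ optimal for $r'$ at $p$. Then $b(p)=r'(p)=r(p)\le a(p)$, so $(b-a)(\omega)\le h\|\nabla b-\nabla a\|$. Therefore

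$$\max_{\omega\in\Omega}\ \min_\pi\ \sum_b\pi_b\big[(b-a)(\omega)-h\|\nabla b-\nabla a\|\big]\le0,$$

where $\pi$ ranges over probability vectors. The expression is affine in each variable and both domains are compact and convex. By the minimax theorem, a single $\pi$ works for all $\omega$. For this $\pi$ set

$$\psi=\sum_b\pi_b(b-a),\qquad s=\sum_b\pi_b\|\nabla b-\nabla a\|.$$

Then $\psi\le hs$ on $\Omega$. Since $r'\le b$ for every $b$, we have $\varphi_a\le\psi$. Hence $D\le hs$, and in particular $s>0$.

*Step 2 (forcing equality).* Let $B(z,w)\subseteq R_a$. On this ball $a-b=r-b=\varphi_b\le e(b)$. Maximizing the affine function $a-b$ over the ball gives

$$(b-a)(z)\ge w\|\nabla b-\nabla a\|-e(b).$$

Averaging with weights $\pi_b$,

$$hs\ \ge\ \psi(z)\ \ge\ ws-\sum_b\pi_be(b)\ \ge\ 2hs-D\ \ge\ hs.$$

Every inequality is therefore an equality. It follows that $e(b)=D$ whenever $\pi_b>0$. It also follows that the affine function $\psi$ attains its maximum over $\Omega$ at the interior point $z$. So $\nabla\psi=0$, that is, $\nabla a=\sum_b\pi_b\nabla b$.

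*Step 3 (contradiction).* Because $s>0$,

$$\sum_b\pi_b\|\nabla b\|^2=\|\nabla a\|^2+\sum_b\pi_b\|\nabla b-\nabla a\|^2>\|\nabla a\|^2.$$

Some $b$ thus has $e(b)=D$ and $\|\nabla b\|>\|\nabla a\|$, contrary to the choice of $a$. □

### B.2 Localization (Theorem 2, upper bounds)

(a) On $R_a$ we have $\varphi_a=-g\ge-D_+$. Apply (4).

(b) Let $B(z,\rho)\subseteq R_a$ and $N=\Omega_0\cap B(z,\rho)$. As in Step 1 of the proof in DAMS, we first show that $B(z,\rho-2h)\subseteq\operatorname{conv}N$. Otherwise there are a point $x$ of that ball and a unit vector $u$ with $\langle u,p\rangle<\langle u,x\rangle$ for all $p\in N$. But a suite point $p$ within $h$ of $x+hu$ lies in $N$ and satisfies $\langle u,p\rangle\ge\langle u,x\rangle$, a contradiction.

On $N$ we have $\varphi_a=-g\ge-\varepsilon$. By concavity, $\varphi_a\ge-\varepsilon$ on $B(z,\rho-2h)$. Apply (4) to this ball, whose radius exceeds $h$, with $M=\varepsilon$.

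(c) After exchanging the envelopes if necessary, take $x$ with $r_2(x)-r_1(x)=D$. Some configuration $a$ of $r_1$ is optimal on a ball of radius $w$ and has $a(x)\le r_1(x)+\eta$. By (a),

$$D-\eta\le\varphi_a(x)\le\frac{w\varepsilon+hD}{w-h}.$$

Rearranging gives the claim. □

### B.3 Mass (Theorem 3(a), (c) and Corollary 1)

Let $N(s)$ be the number of configurations, over both envelopes, with $e(a)=\max_\Omega\varphi_a>s$. For $s\ge\varepsilon$, each set $\{\varphi_a>s\}$ is convex and misses $\Omega_0$, so it has mass at most $\delta$. By (3),

$$\nu\{|g|>s\}\le\delta N(s)\qquad(s\ge\varepsilon). \tag{5}$$

Distinct affine functions agree only on a $\nu$-null set. Almost every point therefore lies in exactly one region of each envelope.

*Proof of (a).* Let $U\ne\emptyset$ be the set of unshared configurations. A shared configuration has $\varphi_a\le0$, so $N(0)\le|U|$. If $a\in U$, then $g\ne0$ almost everywhere on $R_a$, because $a$ differs from every configuration of the other envelope. Hence

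$$\sum_{a\in U}\nu(R_a)\le2\,\nu\{g\ne0\}\le2\delta|U|.\qquad\square$$

*Proof of (c).* Put $\Lambda=(\lambda+1)/(\lambda-1)>1$ and fix $s\ge\varepsilon$. Suppose $e(a)>\Lambda s$, with the maximum attained at $x$. The map $y\mapsto(1-1/\lambda)x+y/\lambda$ sends $\{\varphi_a\ge-s\}$ into $\{\varphi_a>s\}$, because $(1-1/\lambda)e(a)-s/\lambda>s$. Comparing volumes,

$$\nu\{|\varphi_a|\le s\}\le(\lambda^d-1)\,\nu\{\varphi_a>s\}\le(\lambda^d-1)\delta=v/2-\delta.$$

By (3), $|g|>s$ on a part of $R_a$ of mass at least $v/2+\delta$. Summing over such $a$ and using (5),

$$(v/2+\delta)\,N(\Lambda s)\le2\,\nu\{|g|>s\}\le2\delta N(s).$$

Thus $N(\Lambda s)\le qN(s)$. There are at most $2/v$ configurations in all, so $q^k<v/2$ forces $N(\Lambda^k\varepsilon)=0$. This says $D\le\Lambda^k\varepsilon$.

For the second bound, take $a$ and $x$ with $\varphi_a(x)=D$, and let $(\delta/v)^{1/d}<t<1/2$. The convex set $(1-t)x+tR_a\subseteq\Omega$ has mass at least $t^dv>\delta$, so it meets $\Omega_0$. Lemma 1 with $M=D$ gives $(1-2t)D\le\varepsilon$. Let $t$ decrease to $(\delta/v)^{1/d}$. □

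*Proof of Corollary 1.* We use two classical facts.

- Every convex body in $\mathbb R^d$ contains an ellipsoid with at least $d^{-d}$ of its volume (John, 1948).
- Ellipsoids in $\mathbb R^d$ have finite VC dimension. By the net theorem (Haussler and Welzl, 1987), for $0<\gamma\le1/2$ some set of $O_d(\gamma^{-1}\log(1/\gamma))$ points of $\Omega$ meets every ellipsoid of $\nu$-mass at least $\gamma$.

Taking $\gamma=(4d)^{-d}v$ gives $\delta\le4^{-d}v$, and Theorem 3(c) gives $D\le2\varepsilon$.

Conversely, suppose $|\Omega_0|=n\le v^{-1}-3$, and let $t$ be the first coordinate. Remove the two tails of mass $v$ in the direction $t$. The first coordinates of the suite points cut the remainder into at most $n+1$ open slabs. One of them, $\{\alpha<t<\beta\}$, has mass at least $(1-2v)/(n+1)\ge v$. The envelopes $\min(t-\alpha,\beta-t)$ and $\min(t-\alpha,\beta-t,0)$ are $v$-heavy and differ exactly on that slab, which misses the suite. □

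### B.4 Collapse (Theorem 4)

Linear programming duality gives

$$E=\max\Big\{\sum_{p\in\Omega_0}c_p\,g(p):\ \sum_p|c_p|\le1,\ \ \sum_pc_p=0,\ \ \sum_pc_p\,p=0\Big\}.$$

If $E>0$, a maximizer has $\sum_p|c_p|=1$. Twice its positive and negative parts are probability measures $\mu_+,\mu_-$ with

$$\bar\omega_{\mu_+}=\bar\omega_{\mu_-},\qquad\int g\,d\mu_\pm=I\pm E \tag{6}$$

for some number $I$. One of the two integrals is at distance at least $E$ from the value of $g$ at the common barycentre. Hence $E\le J$ for every suite.

(a) Let $\ell$ attain $E$. The envelope $r_2+\ell$ has the same regions as $r_2$, so it is $w$-fat. Theorem 1(b) gives $\max_\Omega|g-\ell|\le wE/(w-2h)$. Since $\int\ell\,d\mu=\ell(\bar\omega_\mu)$, we have $J\le2\max_\Omega|g-\ell|$.

(b) If $E=0$, Theorem 1(a) applied to $r_1$ and $r_2+\ell$ shows that $g$ is affine. Then $J=0$ and the signs always agree.

If $E>0$, then $J\ge E>0$. Suppose also that $g$ takes both signs. For small $t>0$ there is a two-point probability measure $\sigma$ with $(1-t)\int g\,d\sigma=-tI$. By (6), the measures $(1-t)\sigma+t\mu_\pm$ have the same barycentre and integrate $g$ to $\pm tE$. At least one of them violates the sign identity.

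(c) Use the construction of Appendix C.1 with $m=2k$. There $|G(k)|=D$, while $G(k-1)$ and $G(k+1)$ have the opposite sign and magnitude $(1-2/m)D$. The uniform measure on the two points $(k\pm1,0)$ gives $J\ge(2-2/m)D$. On the other hand $E\le\varepsilon\le cD$.

For $\theta>1/2$, take $c=0$ to obtain $E=0<J$. For $\theta<1/2$, let $c\downarrow1-2\theta$ and $m\to\infty$. The resulting lower bound on $J/E$ tends to $2/(1-2\theta)$. □

## C Matching Constructions

### C.1 Alternating kinks (Theorem 1(c))

Choose $m\ge3$ such that $L=m/(m-1)$ satisfies $(1-c)L/2<\theta$. Every sufficiently large $m$ will do. Rescale so that $w=1$. If the original $w$ is small enough, then after a translation $\Omega$ contains $[-2,m+2]\times[-5,5]^{d-1}$.

*Step 1 (one dimension).* Let $G$ be the piecewise linear function with nodes at the integers and

$$G(k)=(-1)^{k-1}\binom{m-2}{k-1},$$

where binomial coefficients vanish out of range. Then $G=0$ outside $(0,m)$. By Pascal's rule, its slope jumps by $(-1)^k\binom mk$ at $k$. Hence $G=f_1-f_2$, where

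$$f_1(t)=-\sum_{k\text{ odd}}\binom mk(t-k)_+,\qquad f_2(t)=-\sum_{k\text{ even}}\binom mk(t-k)_+.$$

Both functions are concave and nonpositive, and the kinks of each are $2$ apart. Each affine piece is therefore optimal on an interval of length $2$ inside $[-2,m+2]$.

For $1\le k\le m-2$, the zero of $G$ in $(k,k+1)$ is at

$$k+\binom{m-2}{k-1}\Big/\binom{m-1}{k}=k+\frac{k}{m-1}=kL.$$

So the zeros in $[0,m]$ are $0,L,2L,\dots,(m-1)L=m$. Between consecutive zeros, $|G|$ is a tent with base $L$ and height at most $H=\max|G|$. The part of each tent above $cH$ has length at most $(1-c)L$. Every $t\in[0,m]$ is thus within $(1-c)L/2$ of a point of $[0,m]$ where $|G|\le cH$.

*Step 2 (any dimension).* If $d=1$, put $r_i=f_i$. Otherwise write $\omega=(t,y)$ with $y\in\mathbb R^{d-1}$, let $M=\max_i\max_{[0,m]}|f_i|$, and put

$$r_i(t,y)=\min\{f_i(t),\ M(2-\|y\|_\infty)\}.$$

These are envelopes. Each piece of $f_i$ is optimal on a unit ball centred on the $t$-axis. Each of the remaining pieces $M(2\mp y_j)$ is optimal on the unit ball centred at $(1,\pm4e_j)$. All these balls lie in $\Omega$, so both envelopes are $1$-fat.

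We have $|g(t,y)|\le|G(t)|$ everywhere and $g(t,0)=G(t)$, so $D=H$. By the choice of $M$, $g$ vanishes outside the box $Q=[0,m]\times[-3,3]^{d-1}$.

*Step 3 (the suite).* The compact set $Z=\{\omega\in\Omega:|g(\omega)|\le cD\}$ contains $\Omega\setminus Q$. By Step 1, each point of $Q$ reaches $Z$ by moving at most $(1-c)L/2<\theta$ in the direction $t$. A sufficiently dense finite subset of $Z$ therefore has covering radius at most $\theta$, and it has $\varepsilon\le cD$. □

### C.2 One configuration against an arbitrary rival (Theorem 2(b))

Fix $c\in[0,1)$, put $u=(1-c)/(3-c)\le1/3$, and let $\theta>u$. Choose $\zeta\in(0,1)$ with $u+\zeta/2<\theta$. For small $\rho$, rescale and translate so that $\rho=1$ and $\Omega\supseteq[-2,2]^d$. With $t$ the first coordinate, define

$$W=(3+2/\zeta)(1-\|\omega\|_\infty),\qquad r_1=\min\{0,W\},\qquad r_2=\min\{1-(3-c)|t|,\ W\}.$$

The configuration $a=0$ of $r_1$ is optimal on the unit ball, and $\max_\Omega(r_2-a)=1$.

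If $u\le|t|\le1-2u$, then $|g|\le|1-(3-c)|t||\le c$. If $\|\omega\|_\infty\ge1+\zeta$, then $W\le1-3\|\omega\|_\infty$, so $r_1=r_2=W$. Every other point reaches one of these two sets by moving at most $u+\zeta/2$ in the direction $t$. Some finite suite therefore has $h\le\theta$ and $\varepsilon\le c$.

With $c=0$, this rules out any bound proportional to $\varepsilon$ at ratios $\theta>1/3$. For $\theta<1/3$, let $c\downarrow(1-3\theta)/(1-\theta)$. The factor must then be at least $(1-\theta)/(1-3\theta)$, which is the value in Theorem 2(b). □

### C.3 Alternating kinks at quantiles (Theorem 3(b))

Choose $m\ge3$ such that $L=m/(m-1)<2\theta$, and let $v\le1/(2+m/2)$. The distribution function $F$ of the first coordinate under $\nu$ is continuous. For $s\in[0,m]$, let $T(s)$ be the least $t$ with $F(t)=v+sv/2$. The function $T$ is strictly increasing.

*The envelopes.* Define a continuous piecewise linear function $G$ with nodes $T(0),\dots,T(m)$. It vanishes outside $(T(0),T(m))$ and has $G(T(1))=1$. For $1\le k\le m-2$, choose $G(T(k+1))$ so that $G(T(kL))=0$. This is possible because $k<kL<k+1$.

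The interior node values alternate in sign, so the slope jump $\Delta_k$ at $T(k)$ has sign $(-1)^k$ for $0\le k\le m$. Put

$$r_1=-\sum_{k\text{ odd}}|\Delta_k|\,(t-T(k))_+,\qquad r_2=-\sum_{k\text{ even}}|\Delta_k|\,(t-T(k))_+.$$

Then $g=G(t)$. Regions between two kinks have mass $v$, and the outer regions have mass at least $v$, so both envelopes are $v$-heavy. The set $\{g\ne0\}$ is a union of disjoint open slabs in $\Omega$, each of mass $Lv/2<\theta v$.

*The suite.* Take increasing finite sets $Z_n$ whose union is dense in $Z=\{\omega\in\Omega:g(\omega)=0\}$. We claim that some $Z_n$ has dispersion at most $\theta v$.

Otherwise there are convex sets $C_n\subseteq\Omega$ that miss $Z_n$ and have $\nu(C_n)>\theta v$. By the Blaschke selection theorem, a subsequence of their closures converges in Hausdorff distance to a compact convex set $C$. Every neighbourhood of $C$ eventually contains $C_n$, so $\nu(C)\ge\theta v$. The boundary of a convex set is null, so $\nu(\operatorname{int}C)\ge\theta v$.

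By convexity, each point of $\operatorname{int}C$ lies in $C_n$ for all large $n$ in the subsequence. Hence $\operatorname{int}C$ misses $\bigcup_nZ_n$ and, being open, misses $Z$. Being connected, it lies in a single slab of mass $Lv/2<\theta v$. This is a contradiction. □
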